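\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ly}{\mathscr L}
\newcommand{\G}{\mathcal G}
\newcommand{\NLP}{\mathrm{NLP}}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{Consensus ALADIN with Randomized BFGS-Type Updates Converges
Linearly without Smoothness or Strict Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Wang proved that Consensus ALADIN with constant Hessian approximations
decreases an energy function when the local objectives are strictly convex, and
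does so linearly when they are smooth and strongly convex. This paper obtains a
linear rate for arbitrary closed proper convex objectives, assuming only that a
primal-dual solution exists. We introduce Probing Consensus ALADIN, which
perturbs the multipliers at random and uses the resulting secant pairs in a
regularized block BFGS update. For $N$ agents in dimension $n$, the energy and a
primal-dual gap decay as $\exp(-ck/(Nn))$ after $k$ communication rounds, where
$c>0$ is an absolute constant. The algorithm uses no problem constants, and each
agent uploads one vector per round. If a single objective is strongly convex, the
iterates of that agent converge linearly to the solution. For general convex
problems, a regularization gives KKT residual and objective error $\varepsilon$
in $O(Nn\log(1/\varepsilon))$ rounds. With constant matrices, convergence can be
sublinear even for strongly convex objectives.
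\end{abstract}

\section{Introduction}\label{sec:intro}
In a distributed consensus optimization (DC) problem, $N$ agents with private
objectives $f_i:\R^n\to\R\cup\{+\infty\}$ have to agree on one decision:
\begin{equation}\label{eq:DC}
\min_{x_1,\dots,x_N,z\in\R^n}\ \sum_{i=1}^N f_i(x_i)
\qquad\mathrm{s.t.}\qquad x_i=z\ \ |\,\lambda_i .
\end{equation}
The symbol after the bar names the multiplier of the constraint. Problems of this
form arise in learning, estimation and control \cite{Boyd}. Local constraints and
$\ell_1$ terms are part of $f_i$, so nonsmooth objectives are common.

Consensus ALADIN, due to Du and Wang \cite{DuWang}, adapts the Augmented
Lagrangian based Alternating Direction Inexact Newton method
\cite{Houska16,Houska21} to \eqref{eq:DC}. The agents solve local nonlinear
programs (NLPs), and a master solves a consensus quadratic program (QP) built
from Hessian approximations $B_i\succ0$. The global theory in \cite{DuWang} keeps
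these matrices constant. Its Theorem~1 gives a decrease of an energy function,
without a rate, for strictly convex $f_i$. Its Theorem~2 gives an unquantified
linear rate for strongly convex, twice continuously differentiable $f_i$. The
extended version \cite{DuExt} also uses constant matrices, and needs smoothness
and strong convexity for a linear rate. The algorithm CAPTAIN \cite{Captain}
converges globally while changing the matrices, but it changes them finitely
often and is analyzed for smooth, strongly convex objectives.

Sharper results follow from operator splitting, because the iteration with
constant matrices is the Peaceman--Rachford method \cite{LM} in the metric given
by the $B_i$. For smooth, strongly convex objectives with condition number
$\kappa$, a tuned metric needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations
\cite{GB}. For general convex objectives, the known guarantee is the ergodic rate
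$O(1/k)$ \cite{DY}. Other linear rates for splitting methods rest on error bounds
\cite{Ding} or, for online scaling, on a Polyak--{\L}ojasiewicz inequality
\cite{Zhang}, and they deteriorate with the constants in those conditions. The
question of this paper is the following:
\textit{Can updates of the matrices $B_i$ replace smoothness, curvature and error
bounds as the source of a global linear rate?}

\textbf{Contribution:} We show that they can. Probing Consensus ALADIN keeps the
local NLP and the consensus QP analyzed in \cite[Section IV-A]{DuWang}, and
updates $B_i$ from randomly perturbed local solves. We prove three results for
closed proper convex objectives.
\begin{itemize}
\item The energy of \cite{DuWang}, taken in the current matrices, and a
primal-dual gap that does not involve the matrices fall below $\varepsilon$
within $O(Nn\log(1/\varepsilon))$ rounds (Theorem~\ref{thm:main}). The rate
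depends on $Nn$ only. The problem data enter only through the initial energy,
inside the logarithm.
\item The iterates of any agent with a strictly convex objective converge to the
solution. They converge linearly under strong convexity or H\"older growth, with
no smoothness (Theorem~\ref{thm:iterates}).
\item Without any curvature, the algorithm applied to regularized objectives
reaches KKT residual and objective error $\varepsilon$ for \eqref{eq:DC} in
$O(Nn\log(1/\varepsilon))$ rounds (Theorem~\ref{thm:kkt}).
\end{itemize}
We are not aware of an earlier ALADIN, ADMM or Peaceman--Rachford method with a
linear rate on this whole class of problems.

Rates that depend only on the dimension are classical for cutting-plane methods
\cite{Vaidya,Bubeck}; see \cite{Ghadiri} for a distributed version. We compare
with them in Remark~\ref{rem:scope}. Several ingredients of our algorithm have
precedents. Block BFGS updates along random directions scaled by the current
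matrix appear in \cite{GR}, relaxed secant conditions in \cite{IH}, and the view
of BFGS as a rescaling for nonsmooth problems in \cite{GL}. Random perturbations
are used for smoothing in \cite{Duchi}, and restarts from an average in
\cite{Applegate}. Lemma~\ref{lem:random} is a net argument in the spirit of
Kashin's comparison of $\ell_1$ and $\ell_2$ norms \cite{Kashin}. The new step is
to show that the secant pairs locate the unknown primal and dual errors well
enough for the change of matrices itself to contract the energy
(Lemmas~\ref{lem:epoch} and~\ref{lem:update}).

\textbf{Organization:} Section~\ref{sec:background} recalls Consensus ALADIN and
shows that constant matrices do not suffice. Section~\ref{sec:algorithm} describes
the new algorithm, and Section~\ref{sec:analysis} analyzes it.
Section~\ref{sec:example} applies the results to two examples, and
Section~\ref{sec:conclusion} lists open questions. The appendix proves the
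probabilistic lemma.

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\|v\|_M^2=v^\top Mv$, $[\tau]_+=\max\{\tau,0\}$ and $d=Nn$. A symbol without an
agent index collects all agents, as in $B=(B_1,\dots,B_N)$. The superscript $+$
marks an updated value. A pair $u=(z,\lambda)$ is \emph{admissible} if
$\sum_i\lambda_i=0$, and
$\|u\|_B^2=\sum_i\big(\|z\|_{B_i}^2+\|\lambda_i\|_{B_i^{-1}}^2\big)$.

\section{Background and Motivation}\label{sec:background}
The following assumption holds throughout the paper.
\begin{assumption}\label{ass}
Each $f_i$ is closed, proper and convex, and \eqref{eq:DC} has a KKT pair, that
is, an admissible $u^*=(z^*,\lambda^*)$ with $-\lambda_i^*\in\partial f_i(z^*)$
for all $i$.
\end{assumption}
The pair need not be unique. We fix an arbitrary one.

\subsection{Preliminaries of Consensus ALADIN}
For symmetric $B_i\succ0$, the local step $(x,g)=\NLP_B(z,\lambda)$ is
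\begin{equation}\label{eq:nlp}
x_i=\mathop{\arg\min}_{\chi}\ f_i(\chi)+\lambda_i^\top\chi+\tfrac12\|\chi-z\|_{B_i}^2,
\qquad g_i=B_i(z-x_i)-\lambda_i .
\end{equation}
Its output is characterized by $g_i\in\partial f_i(x_i)$ and
\begin{equation}\label{eq:link}
B_ix_i+g_i=B_iz-\lambda_i\quad\text{for all }i.
\end{equation}
The consensus QP minimizes
$\sum_i\big(\frac12\|\Delta x_i\|_{B_i}^2+g_i^\top\Delta x_i\big)$ subject to
$x_i+\Delta x_i=z^+$. Its primal-dual solution $(z^+,\lambda^+)=\QP_B(x,g)$ is
\begin{equation}\label{eq:qp}
z^+=\Big(\sum_iB_i\Big)^{-1}\sum_i(B_ix_i-g_i),\qquad
\lambda_i^+=B_i(x_i-z^+)-g_i .
\end{equation}
The map $\QP_B$ is linear and its values are admissible. Consensus ALADIN with
constant matrices is the iteration $u^+=\QP_B(\NLP_B(u))$.

The energy function of \cite{DuWang} is $\Ly_B(u)=\|u-u^*\|_B^2$. For arbitrary
$(x,g)$ we also define
\[
\mathcal E_B(x,g)=\sum_i\Big(\|x_i-z^*\|_{B_i}^2+\|g_i+\lambda_i^*\|_{B_i^{-1}}^2\Big),
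\qquad
\G(x,g)=\sum_i(x_i-z^*)^\top(g_i+\lambda_i^*).
\]
To interpret the \emph{gap} $\G$, let
$\phi_i(a)=f_i(z^*+a)-f_i(z^*)+(\lambda_i^*)^\top a$. Then $\phi_i\ge0$ and
$\phi_i(0)=0$, so the conjugate $\phi_i^*$ is nonnegative too. If
$g_i\in\partial f_i(x_i)$, the Fenchel--Young equality gives
\begin{equation}\label{eq:fy}
(x_i-z^*)^\top(g_i+\lambda_i^*)=\phi_i(x_i-z^*)+\phi_i^*(g_i+\lambda_i^*)\ge0 .
\end{equation}
At outputs of \eqref{eq:nlp}, $\G$ is therefore the sum of the primal and dual
Lagrangian gaps. The next lemma restates the computation behind
\cite[Theorem 1]{DuWang}.

\begin{lemma}\label{lem:identity}
For every $(x,g)$, we have $\Ly_B(\QP_B(x,g))=\mathcal E_B(x,g)-2\G(x,g)$. If $u$
is admissible and \eqref{eq:link} holds, then
$\Ly_B(u)=\mathcal E_B(x,g)+2\G(x,g)$.
\end{lemma}
\pf For admissible $u$ we have $\sum_i(z-z^*)^\top(\lambda_i-\lambda_i^*)=0$.
Hence, with either sign,
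\[
\Ly_B(u)=\sum_i\|B_i(z-z^*)\pm(\lambda_i-\lambda_i^*)\|_{B_i^{-1}}^2 .
\]
Put $a_i=x_i-z^*$ and $b_i=g_i+\lambda_i^*$. Equation \eqref{eq:qp} gives
$B_i(z^+-z^*)+(\lambda_i^+-\lambda_i^*)=B_ia_i-b_i$, and \eqref{eq:link} gives
$B_i(z-z^*)-(\lambda_i-\lambda_i^*)=B_ia_i+b_i$. Expanding the squares proves both
claims. \eop

\subsection{Limitations of Constant Hessian Approximations}
By Lemma~\ref{lem:identity}, one iteration with constant matrices lowers the
energy by exactly $4\G$. Without smoothness, this can be a vanishing fraction of
the energy.

\begin{proposition}\label{prop:slow}
Let $n=1$ and $f_i(x)=\frac12x^2+\frac23|x|^{3/2}$ for all $i$, so that $u^*=0$.
Fix any constants $B_i>0$. For every admissible $u^0\ne0$ close enough to $0$,
there is $c>0$ such that Consensus ALADIN satisfies
$\max_i|x_i^k|\ge c(k+1)^{-2}$ for all $k$.
\end{proposition}
\pf Let $(x^k,g^k)=\NLP_B(u^k)$, $V_k=\Ly_B(u^k)$ and $\nu_k=\max_i|x_i^k|$. Here
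$g_i^k=x_i^k+\mathrm{sign}(x_i^k)|x_i^k|^{1/2}$, so
\[
V_k=\sum_i(B_ix_i^k+g_i^k)^2/B_i\ \ge\ \nu_k/\max_iB_i .
\]
Since $V_k$ is nonincreasing, a small $V_0$ ensures $\nu_k\le1$ for all $k$. Then
$V_k\le C\nu_k$ and $4\G(x^k,g^k)\le8N\nu_k^{3/2}\le CV_k^{3/2}$, with $C$
depending on $N$ and $B$. Thus $V_{k+1}\ge V_k(1-C\sqrt{V_k})$. If
$C\sqrt{V_0}\le\frac12$, this implies $V_{k+1}^{-1/2}\le V_k^{-1/2}+C$. Hence
$C\nu_k\ge V_k\ge(V_0^{-1/2}+Ck)^{-2}$. \eop

\section{Probing Consensus ALADIN}\label{sec:algorithm}

\subsection{From Constant Matrices to Probed Curvature}
The energy weighs the primal error by $B_i$ and the dual error by $B_i^{-1}$. It
pays to increase $B_i$ in directions where the primal error is small, and to
decrease $B_i$ in directions where the dual error is small. The errors are
unknown, but such directions can be found by perturbing $\lambda_i$.

By \eqref{eq:link}, a perturbation is absorbed by a change $s$ of $x_i$ and a
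change $y$ of $g_i$. We will show that, if the perturbed points have a small gap
on average, the dual error is nearly orthogonal to the vectors $s$, and the primal
error is nearly orthogonal to the vectors $y$. The sum $B_is+y$ is prescribed by
the perturbation, so random perturbations give information in every direction. We
therefore add multiples of $ss^\top$ to $B_i^{-1}$ and multiples of $yy^\top$ to
$B_i$.

\subsection{Algorithm}
Algorithm~\ref{alg} works in \emph{epochs} of $m$ steps. Its only parameter
$\theta$ is an absolute constant, which is fixed in Theorem~\ref{thm:main}. The
radius $r$ sets the size of the perturbations and is adjusted by the algorithm.

\begin{algorithm}[ht]
\caption{Probing Consensus ALADIN}\label{alg}
\textbf{Initialization:} any admissible $u$, any $B_i\succ0$ and any $r>0$. Set
$m=d/\theta^4$, where $1/\theta$ is a positive integer.\\
\textbf{Repeat:}
\begin{enumerate}
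\item Set $u^0=u$ and $\sigma=r/(\theta m)$. For $k=0,\dots,m-1$:

a) Draw $\xi^k$ uniformly from the sphere of radius $\sqrt n$ in $\R^n$,
independently of the past.

b) The agents compute and upload the two \emph{probes} $x^{k,1}$ and $x^{k,-1}$,
where
\[
(x^{k,j},g^{k,j})=\NLP_B\Big(z^k,\big(\lambda_i^k-j\sigma B_i^{1/2}\xi^k\big)_{i=1}^N\Big),
\qquad j=\pm1 .
\]
c) Define midpoints and half differences by $x^{k,j}=x^k+js^k$ and
$g^{k,j}=g^k+jy^k$. The master sets $u^{k+1}=\QP_B(x^k,g^k)$.

\item Let $D=\|u^m-u^0\|_B$.

a) If $D>r$, \emph{reject} the epoch: $(u^+,B^+,r^+)=(u,B,2r)$.

b) If $D\le r$, \emph{accept} it. With $\gamma=m\sigma^2$ and
$(\hat x,\hat g)=\frac1m\sum_{k=0}^{m-1}(x^k,g^k)$, set
\begin{equation}\label{eq:bfgs}
B_i^+=\Big(B_i^{-1}+\frac1\gamma\sum_{k=0}^{m-1}s_i^k(s_i^k)^\top\Big)^{-1}
+\frac1\gamma\sum_{k=0}^{m-1}y_i^k(y_i^k)^\top,
\end{equation}
and then $u^+=\QP_{B^+}(\hat x,\hat g)$ and $r^+=r/2$.
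\end{enumerate}
\end{algorithm}

\begin{remark}
For a single pair $(s,y)$, update \eqref{eq:bfgs} reads
\[
B_i^+=B_i-\frac{B_iss^\top B_i}{\gamma+s^\top B_is}+\frac{yy^\top}{\gamma},
\]
which is the BFGS formula with different denominators. It preserves positive
definiteness even if $s=0$ or $y=0$, as happens at kinks and on affine pieces of
$f_i$.
\end{remark}

\begin{remark}
A \emph{round} consists of one local solve and one uploaded vector per agent, and
at most one broadcast vector. An epoch takes $2m$ rounds, plus one bit for the
decision in Step~2. Indeed, the directions $\xi^k$ can come from a shared seed,
and then both sides can reconstruct $g_i$, $\lambda_i$ and $B_i$ from the
transmitted $x_i$ and $z$, as in \cite{DuWang}. Apart from the local solves, an
epoch costs $O(mn^2+n^3)$ operations per agent, which is $O(n^2)$ per round.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}
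Section~\ref{sec:epoch} studies one epoch. Section~\ref{sec:global} proves the
global linear rate, and Section~\ref{sec:kkt} derives a bound on the KKT residual.

\subsection{Analysis of One Epoch}\label{sec:epoch}
Fix the state $(u,B,r)$ at the start of an epoch. We use the averages
$(\hat x,\hat g)$ whether or not the epoch is accepted, and put
\[
W=\Ly_B(u)+md\sigma^2=\Ly_B(u)+\theta^2r^2,\qquad
\hat a_i=\hat x_i-z^*,\qquad \hat b_i=\hat g_i+\lambda_i^* .
\]
Adding and subtracting \eqref{eq:link} for the two probes gives
\begin{equation}\label{eq:split}
B_ix_i^k+g_i^k=B_iz^k-\lambda_i^k,\qquad B_is_i^k+y_i^k=\sigma B_i^{1/2}\xi^k .
\end{equation}
The first lemma is deterministic. Its part (iii) is the near orthogonality
announced above.

\begin{lemma}\label{lem:epoch}
In every epoch:
\begin{itemize}
\item[(i)] $D\le2\sqrt W$, and $\G(x^{k,j},g^{k,j})\le W/2$ for every probe;
\item[(ii)] $\mathcal E_B(\hat x,\hat g)\le W$ and
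$|\G(\hat x,\hat g)|\le\sqrt W D/(2m)$;
\item[(iii)] the sum
$Z=\frac1m\sum_{k,i}\big(|(s_i^k)^\top\hat b_i|+|(y_i^k)^\top\hat a_i|\big)$
satisfies $Z\le3\sqrt WD/m+d\sigma^2$.
\end{itemize}
\end{lemma}
\pf (i) Let $\Delta^k$ be the mean of the two gaps $\G(x^{k,\pm1},g^{k,\pm1})$,
which are nonnegative by \eqref{eq:fy}. Then
$\Delta^k=\G(x^k,g^k)+\sum_i(s_i^k)^\top y_i^k$. By \eqref{eq:split},
\[
4(s_i^k)^\top y_i^k\le\|B_is_i^k+y_i^k\|_{B_i^{-1}}^2=n\sigma^2 .
\]
Also by \eqref{eq:split}, Lemma~\ref{lem:identity} applies to the midpoints and
gives $\Ly_B(u^{k+1})=\Ly_B(u^k)-4\G(x^k,g^k)$. Therefore
\begin{equation}\label{eq:step}
\Ly_B(u^{k+1})+4\Delta^k\le\Ly_B(u^k)+d\sigma^2 .
\end{equation}
It follows that $\Ly_B(u^k)\le W$ for $0\le k\le m$ and $4\Delta^k\le W$ for
$k<m$. This proves (i).

(ii) If $\Ly_B(v)\le W$ and $\Ly_B(v')\le W$, then
\begin{equation}\label{eq:lip}
|\Ly_B(v)-\Ly_B(v')|\le2\sqrt W\,\|v-v'\|_B .
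\end{equation}
Take $v=\frac1m\sum_{k=0}^{m-1}u^k$ and $v'=\frac1m\sum_{k=1}^{m}u^k$. Both have
energy at most $W$ by convexity, and $\|v-v'\|_B=D/m$. By linearity, $v$ and
$(\hat x,\hat g)$ satisfy \eqref{eq:link}, and $v'=\QP_B(\hat x,\hat g)$.
Lemma~\ref{lem:identity} yields
\[
2\mathcal E_B(\hat x,\hat g)=\Ly_B(v)+\Ly_B(v'),\qquad
4\G(\hat x,\hat g)=\Ly_B(v)-\Ly_B(v'),
\]
and (ii) follows.

(iii) Fix an agent $i$. Index the $2m$ probes by $p=(k,j)$, and write
$\mathrm{avg}_p$ for the mean over them. Put $a^p=x_i^p-z^*$ and
$b^p=g_i^p+\lambda_i^*$; their means are $\hat a_i$ and $\hat b_i$. By
\eqref{eq:fy},
\[
\bar\Delta_i:=\mathrm{avg}_p\,(a^p)^\top b^p
=\mathrm{avg}_p\,\phi_i(a^p)+\mathrm{avg}_p\,\phi_i^*(b^p).
\]
For any two probes, the Fenchel--Young inequality gives
$(a^p)^\top b^{p'}\le\phi_i(a^p)+\phi_i^*(b^{p'})$. We average over $p'$ and use
that the right side is nonnegative:
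\[
[(a^p)^\top\hat b_i]_+\le\phi_i(a^p)+\mathrm{avg}_{p'}\,\phi_i^*(b^{p'}).
\]
Since $s_i^k=\frac12(a^{k,1}-a^{k,-1})$ and $|\tau|=2[\tau]_+-\tau$, we obtain
\[
\frac1m\sum_k|(s_i^k)^\top\hat b_i|\le\mathrm{avg}_p\,|(a^p)^\top\hat b_i|
\le2\bar\Delta_i-\hat a_i^\top\hat b_i .
\]
Exchanging the roles of $a$ and $b$ gives the same bound for
$\frac1m\sum_k|(y_i^k)^\top\hat a_i|$. Summing over the agents,
\[
Z\le\frac4m\sum_k\Delta^k-2\G(\hat x,\hat g).
\]
By \eqref{eq:step} and \eqref{eq:lip}, the first term is at most
$2\sqrt WD/m+d\sigma^2$. By (ii), the second is at most $\sqrt WD/m$. \eop

Part (iii) bounds a sum of absolute values, whereas \eqref{eq:bfgs} involves
squares. Randomness lets us pass from one to the other without losing a power of
$n$. Let $S_i,Y_i,\Xi\in\R^{m\times n}$ have as rows the transposes of
\[
\frac{B_i^{1/2}s_i^k}{\sigma\sqrt m},\qquad
\frac{B_i^{-1/2}y_i^k}{\sigma\sqrt m},\qquad
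\frac{\xi^k}{\sqrt m},\qquad k=0,\dots,m-1,
\]
respectively. By \eqref{eq:split}, $S_i+Y_i=\Xi$.

\begin{lemma}\label{lem:random}
There are absolute constants $\ell\ge1$ and $K,c_1>0$ with the following property.
Put $\omega=\frac14(1+\ell^2)^{-2}$ and suppose $m\ge4\ell^2n$. Then, with
probability at least $1-6d\,5^de^{-c_1m}$, the inequalities
\begin{equation}\label{eq:good}
\|\Xi v\|^2\ge\tfrac12\|v\|^2,\qquad
\|Hv\|\le\ell\|v\|,\qquad
\|Hv\|^2\le\frac{2K}{\sqrt m}\|v\|\,\|Hv\|_1+\frac\omega8\|v\|^2
\end{equation}
hold for all $v\in\R^n$, all agents $i$ and both $H\in\{S_i,Y_i\}$.
\end{lemma}
The proof is in the appendix. We call an epoch \emph{regular} if \eqref{eq:good}
holds. Since \eqref{eq:good} is uniform in $v$, it applies to vectors that depend
on the probes. From now on we require
\begin{equation}\label{eq:theta}
\theta\le\frac{\omega}{64K+8}.
\end{equation}
This implies $m\ge4\ell^2n$ and $80\theta^2\le\omega$.

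\begin{lemma}\label{lem:update}
Every accepted epoch satisfies $\Ly_{B^+}(u^+)\le4dW$. Every accepted regular
epoch satisfies $\Ly_{B^+}(u^+)\le(1-\omega/2)W$.
\end{lemma}
\pf Put $a_i=B_i^{1/2}\hat a_i$ and $b_i=B_i^{-1/2}\hat b_i$. Update
\eqref{eq:bfgs} can be written as
\[
B_i^+=B_i^{1/2}M_iB_i^{1/2},\qquad M_i=Q_i^{-1}+Y_i^\top Y_i,\qquad Q_i=I+S_i^\top S_i .
\]
Lemma~\ref{lem:epoch} gives $\sum_i(\|a_i\|^2+\|b_i\|^2)\le W$ and
$|\G(\hat x,\hat g)|\le W/m$. By Lemma~\ref{lem:identity}, applied with $B^+$,
\begin{equation}\label{eq:new}
\Ly_{B^+}(u^+)\le\sum_i\big(a_i^\top M_ia_i+b_i^\top M_i^{-1}b_i\big)+\frac{2W}m .
\end{equation}

Monotonicity of $\partial f_i$ gives $(s_i^k)^\top y_i^k\ge0$. Hence the rows of
$S_i$ and $Y_i$ are no longer than those of $\Xi$, and $\|S_i\|^2,\|Y_i\|^2\le n$.
Thus $M_i\preceq(1+n)I$ and $M_i^{-1}\preceq Q_i\preceq(1+n)I$. The right side of
\eqref{eq:new} is then at most $(n+3)W\le4dW$, which is the first claim.

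Now let the epoch be regular, and drop the index $i$ for the moment. We use twice
the inequality $\|v-v'\|^2\ge\frac12\|v\|^2-\|v'\|^2$. From $Sa=\Xi a-Ya$ we get
$\|Sa\|^2\ge\frac14\|a\|^2-\|Ya\|^2$. Moreover
$Q^{-1}\preceq I-S^\top S/(1+\ell^2)\preceq I-4\omega S^\top S$. Therefore
\begin{equation}\label{eq:primal}
a^\top Ma\le\|a\|^2-4\omega\|Sa\|^2+\|Ya\|^2\le(1-\omega)\|a\|^2+2\|Ya\|^2 .
\end{equation}
For the dual part, the Woodbury identity gives
$M^{-1}=Q-QY^\top(I+YQY^\top)^{-1}YQ$, where
$\|I+YQY^\top\|\le1+\ell^2(1+\ell^2)\le1/(4\omega)$. Since
$YQb=\Xi b-(I-YS^\top)Sb$ and $\|I-YS^\top\|\le1+\ell^2$, we have
$\|YQb\|^2\ge\frac14\|b\|^2-\|Sb\|^2/(4\omega)$. Therefore
\begin{equation}\label{eq:dual}
b^\top M^{-1}b\le\|b\|^2+\|Sb\|^2-4\omega\|YQb\|^2\le(1-\omega)\|b\|^2+2\|Sb\|^2 .
\end{equation}

It remains to bound the last terms in \eqref{eq:primal} and \eqref{eq:dual}.
Acceptance means $D\le r=\theta m\sigma$, and we have
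$d\sigma=\theta^3r\le\theta\sqrt W$. So Lemma~\ref{lem:epoch}(iii) gives
\[
\frac1{\sqrt m}\sum_i\big(\|Y_ia_i\|_1+\|S_ib_i\|_1\big)=\frac Z\sigma\le4\theta\sqrt W .
\]
As $\|a_i\|,\|b_i\|\le\sqrt W$, the third inequality in \eqref{eq:good} yields
\[
\sum_i\big(\|Y_ia_i\|^2+\|S_ib_i\|^2\big)\le\Big(8K\theta+\frac\omega8\Big)W .
\]
We combine this with \eqref{eq:new}--\eqref{eq:dual}, and use $1/m\le\theta$ and
\eqref{eq:theta}:
\[
\Ly_{B^+}(u^+)\le\Big(1-\omega+16K\theta+\frac\omega4+2\theta\Big)W
\le\Big(1-\frac\omega2\Big)W .
\]
This is the second claim. \eop

\subsection{Global Convergence Analysis}\label{sec:global}
Number the epochs $t=0,1,\dots$, counting the rejected ones. Let $\Ly_t$ and $r_t$
be the values of $\Ly_B(u)$ and $r$ at the start of epoch $t$. We measure the error
by
\[
e_t=\max\Big\{\Ly_t,\ \max_{k,j}\G(x^{k,j},g^{k,j})\Big\},
\]
where the inner maximum runs over all probes of epoch $t$.

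\begin{theorem}\label{thm:main}
There are absolute constants $\theta,q\in(0,1)$ such that the following holds for
all $N$ and $n$, every problem satisfying Assumption~\ref{ass}, and every
initialization of Algorithm~\ref{alg}. With $\Gamma=(\Ly_0+r_0^2)^2/r_0^2$,
\begin{equation}\label{eq:main}
\E\,e_t\le20\,\Gamma q^t\qquad\text{for all }t\ge0 .
\end{equation}
Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$ the bound
$e_t\le20\,\Gamma q^t/\delta$ holds for all $t$ simultaneously. On this event, the
error stays below $\varepsilon$ after
$O\big(Nn\log(2+\Gamma/(\varepsilon\delta))\big)$ rounds. In particular,
$e_t=O(q^t)$ almost surely.
\end{theorem}
\pf Define $\alpha\in(0,1)$ by $16^{-\alpha}=1-\omega/4$, and let $q=2^{-\alpha}$.
Choose $\theta$, the reciprocal of an integer, so small that \eqref{eq:theta} holds
and
\begin{equation}\label{eq:theta2}
256d^2\cdot6d\,5^de^{-c_1d/\theta^4}\le q-q^2\qquad\text{for all integers }d\ge1 .
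\end{equation}
To a state $(u,B,r)$ we assign
\[
U=\max\{\Ly_B(u),\,r^2/20\},\qquad \Psi=U\,(U/r^2)^\alpha .
\]
Then $U\le20\Psi$ and $W\le(1+20\theta^2)U\le(1+\omega/4)U\le2U$. There are three
cases.

\emph{The epoch is rejected.} Lemma~\ref{lem:epoch}(i) gives
$r^2<D^2\le4\Ly_B(u)+4\theta^2r^2$. As $4\theta^2\le1/5$, we get
$(r^+)^2/20=r^2/5<\Ly_B(u)$. Thus $U^+=U$ and $\Psi^+=4^{-\alpha}\Psi=q^2\Psi$.

\emph{The epoch is accepted and regular.} Lemma~\ref{lem:update} gives
$\Ly_{B^+}(u^+)\le(1-\omega/4)U$, and $(r^+)^2/20\le U/4$. Thus
$U^+\le(1-\omega/4)U$ and $\Psi^+\le(1-\omega/4)4^\alpha\Psi=q^2\Psi$.

\emph{The epoch is accepted and not regular.} Lemma~\ref{lem:update} gives
$U^+\le8dU$, so $\Psi^+\le(8d)^{1+\alpha}4^\alpha\Psi\le256d^2\Psi$.

Let $\mathcal F_t$ be the history before epoch $t$. Lemma~\ref{lem:random} bounds
the conditional probability of the third case, and \eqref{eq:theta2} gives
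\[
\E[\Psi_{t+1}\mid\mathcal F_t]\le q^2\Psi_t+(q-q^2)\Psi_t=q\Psi_t .
\]
So $q^{-t}\Psi_t$ is a nonnegative supermartingale. It starts at $\Psi_0\le\Gamma$,
because $U_0\le\Ly_0+r_0^2$ and $\alpha<1$. By Lemma~\ref{lem:epoch}(i),
$e_t\le U_t\le20\Psi_t$. Taking expectations proves \eqref{eq:main}. The maximal
inequality for nonnegative supermartingales gives
$\mathbb P(\sup_tq^{-t}\Psi_t>\Gamma/\delta)\le\delta$, which is the simultaneous
bound. Letting $\delta\to0$ gives the almost sure rate. Finally, an epoch takes
$2Nn/\theta^4$ rounds. \eop

The energy $\Ly_t$ is measured in matrices that change. The gap does not depend on
them, and it gives bounds in the Euclidean norm.

\begin{theorem}\label{thm:iterates}
In the setting of Theorem~\ref{thm:main}, fix one agent $i$. Let $\rho_t$ be the
largest value of $\|x_i^{k,j}-z^*\|$ in epoch $t$.
\begin{itemize}
\item[(a)] If $f_i$ is strictly convex, then $\rho_t\to0$ almost surely.
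\item[(b)] If $\phi_i(a)\ge\mu\|a\|^p$ near $a=0$ for some $\mu>0$ and $p\ge1$, then
$\rho_t=O(q^{t/p})$ almost surely.
\item[(c)] If $f_i$ is $\mu$-strongly convex, then $\E\rho_t^2\le20\,\Gamma q^t/\mu$.
\end{itemize}
\end{theorem}
\pf By \eqref{eq:fy}, every probe $(x,g)$ of epoch $t$ satisfies
\[
\phi_i(x_i-z^*)\le(x_i-z^*)^\top(g_i+\lambda_i^*)\le e_t .
\]
In cases (a) and (b), $0$ is the only zero of $\phi_i$. For $\tau>0$, let
$\Pi(\tau)=\inf_{\|a\|\ge\tau}\phi_i(a)$. By convexity this equals the infimum over
the sphere $\|a\|=\tau$, which is positive because $\phi_i$ is closed. We have
$\rho_t<\tau$ whenever $e_t<\Pi(\tau)$, so $\rho_t\to0$ almost surely. In case (b),
it follows that $\mu\rho_t^p\le e_t$ for large $t$. In case (c), strong monotonicity
of $\partial f_i$ gives $\mu\rho_t^2\le e_t$ for all $t$. Theorem~\ref{thm:main} now
gives (b) and (c). \eop

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:iterates} extend to the feasible affine
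couplings $\sum_iA_ix_i=b$, $x_i\in\R^{n_i}$, of standard ALADIN \cite{Houska21},
with $d=\sum_in_i$. Give each agent its own $z_i$ and its own direction on the
sphere of radius $\sqrt{n_i}$. Call $(z,\lambda)$ admissible if $\sum_iA_iz_i=b$ and
$\lambda_i=A_i^\top\nu$ for a common $\nu$. The coupled QP is then an affine map
with admissible values, and it satisfies $B_iz_i^++\lambda_i^+=B_ix_i-g_i$.
Admissible pairs satisfy $\sum_i(z_i-z_i^*)^\top(\lambda_i-\lambda_i^*)=0$. The
proofs use no other property of the coupling.
\end{remark}

\subsection{KKT Residuals for General Convex Problems}\label{sec:kkt}
Without curvature, for instance in linear programming, a small gap need not imply
that the agents nearly agree. For $g_i\in\partial f_i(x_i)$ and
$\bar x=\frac1N\sum_ix_i$, we therefore consider the KKT residual
\[
\res(x,g)=\Big(\sum_i\|x_i-\bar x\|^2+\frac1N\Big\|\sum_ig_i\Big\|^2\Big)^{1/2}.
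\]
The rate in Theorem~\ref{thm:main} does not depend on conditioning, so the standard
Moreau--Tikhonov regularization costs only a constant factor. For
$\varepsilon\in(0,1)$, let
\[
f_i^\varepsilon(\chi)=\min_x\Big\{f_i(x)+\frac1{2\varepsilon}\|x-\chi\|^2\Big\}
+\frac\varepsilon2\|\chi\|^2 .
\]
Each point $\chi_i$ has an \emph{associated pair} $(x_i,g_i)$, where $x_i$ is the
inner minimizer and
\begin{equation}\label{eq:assoc}
g_i\in\partial f_i(x_i),\qquad \chi_i=x_i+\varepsilon g_i,\qquad
\nabla f_i^\varepsilon(\chi_i)=g_i+\varepsilon\chi_i .
\end{equation}
The master can recover this pair from $\chi_i$ and $\nabla f_i^\varepsilon(\chi_i)$.
Substituting \eqref{eq:assoc} into \eqref{eq:link} shows that a local solve for
$f_i^\varepsilon$ is one local solve for $f_i$ with the matrix
$\big(\varepsilon I+(B_i+\varepsilon I)^{-1}\big)^{-1}$.

\begin{theorem}\label{thm:kkt}
Let Assumption~\ref{ass} hold, and put $\Omega^2=N\|z^*\|^2+\sum_i\|\lambda_i^*\|^2$.
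Run Algorithm~\ref{alg} on the functions $f_i^\varepsilon$, starting from $u=0$,
$B_i=I$ and $r=1$. Let $(x,g)$ be the pair associated with any probe of an epoch $t$
with $q^t\le\varepsilon^3$. Then $g_i\in\partial f_i(x_i)$ for all $i$, and
\[
\E\,\res(x,g)\le5(1+\Omega^2)\,\varepsilon,\qquad
\E\,\Big|\sum_if_i(x_i)-\sum_if_i(z^*)\Big|\le30(1+\Omega^2)^2\varepsilon .
\]
Such a pair is available after $O(Nn\log(2/\varepsilon))$ rounds.
\end{theorem}
\pf The regularized objectives are differentiable and strongly convex, so the
regularized problem has a KKT pair $(z^\varepsilon,\lambda^\varepsilon)$. Let
$(x^\varepsilon,g^\varepsilon)$ be associated with $\chi_i=z^\varepsilon$. By
\eqref{eq:assoc},
\[
x_i^\varepsilon=z^\varepsilon-\varepsilon g_i^\varepsilon,\qquad
\sum_ig_i^\varepsilon=-\varepsilon Nz^\varepsilon,\qquad
-\lambda_i^\varepsilon=g_i^\varepsilon-\frac1N\sum_{i'}g_{i'}^\varepsilon .
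\]
Inequality \eqref{eq:fy} for the original problem gives
\[
0\le\G(x^\varepsilon,g^\varepsilon)
=-\varepsilon\Big(N(z^\varepsilon-z^*)^\top z^\varepsilon
+\sum_i(g_i^\varepsilon+\lambda_i^*)^\top g_i^\varepsilon\Big).
\]
By the Cauchy--Schwarz inequality, $N\|z^\varepsilon\|^2+\|g^\varepsilon\|^2\le\Omega^2$.
Consequently $\res(x^\varepsilon,g^\varepsilon)\le\varepsilon\Omega$ and
$\|(x^\varepsilon,g^\varepsilon)\|\le2\Omega$. Since
$\|\lambda^\varepsilon\|\le\|g^\varepsilon\|$, the regularized run has
$\Ly_0\le\Omega^2$ and $\Gamma\le(1+\Omega^2)^2$.

Put $a=x-x^\varepsilon$, $b=g-g^\varepsilon$ and $\eta=\|(a,b)\|$. Monotonicity gives
$a^\top b\ge0$. The gap of the probe in the regularized problem is
\[
(a+\varepsilon b)^\top\big(b+\varepsilon(a+\varepsilon b)\big)
=a^\top b+\varepsilon\|b\|^2+\varepsilon\|a+\varepsilon b\|^2\ge\varepsilon\eta^2 .
\]
Theorem~\ref{thm:main} therefore gives $\E\eta^2\le20(1+\Omega^2)^2\varepsilon^2$. The
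residual is a seminorm bounded by the Euclidean norm, so
$\res(x,g)\le\varepsilon\Omega+\eta$. Using $\Omega\le(1+\Omega^2)/2$, we obtain
\begin{equation}\label{eq:moments}
\big(\E\,\res(x,g)^2\big)^{1/2}\le5(1+\Omega^2)\varepsilon,\qquad
\big(\E(3\Omega+\eta)^2\big)^{1/2}\le6(1+\Omega^2).
\end{equation}
This proves the first bound. For the second, the subgradient inequalities at $z^*$
and at $x_i$ give
\[
-\sum_i(\lambda_i^*)^\top(x_i-\bar x)\le\sum_i\big(f_i(x_i)-f_i(z^*)\big)
\le\sum_ig_i^\top(x_i-\bar x)+\Big(\sum_ig_i\Big)^{\!\top}(\bar x-z^*).
\]
We have $\|\lambda^*\|\le\Omega$ and
$(\|g\|^2+N\|\bar x-z^*\|^2)^{1/2}\le\|(x,g)\|+\Omega\le3\Omega+\eta$. So the
objective error is at most $(3\Omega+\eta)\,\res(x,g)$ in absolute value. The
Cauchy--Schwarz inequality and \eqref{eq:moments} give the second bound. \eop

\begin{remark}\label{rem:scope}
For fixed $N$, our bound $O(n\log(1/\varepsilon))$ has the same order as the oracle
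complexity of the center-of-gravity method, and is a factor $n$ below that of the
ellipsoid method \cite{Bubeck}. Algorithm~\ref{alg} needs no function values and no
initial region containing the solution, but its local solves are stronger than
subgradient queries. For large $N$, a cutting-plane method run by the master
\cite{Vaidya} has the better bound, since its number of rounds does not grow with
$N$. For smooth, strongly convex problems, our bound improves on the order
$\sqrt\kappa\log(1/\varepsilon)$ of \cite{GB} only when $\kappa\gg(Nn)^2$.
\end{remark}

\section{Examples}\label{sec:example}
Consider first the problem of Proposition~\ref{prop:slow}, started as described
there. For every choice of constant matrices, at least of order $\varepsilon^{-1/2}$
iterations are needed to reach $\max_i|x_i|\le\varepsilon$. By
Theorem~\ref{thm:iterates}(c), Algorithm~\ref{alg} reaches this accuracy in mean
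square within $O(N\log(1/\varepsilon))$ rounds.

As a second example, consider robust estimation with local constraints,
\[
f_i(x)=\tfrac12\|x-\zeta_i\|^2+\|C_ix-h_i\|_1\ \text{ for }x\in X_i,\qquad
f_i(x)=+\infty\ \text{ otherwise},
\]
where the $X_i$ are closed convex sets whose relative interiors have a common point.
Assumption~\ref{ass} holds. The objectives are nonsmooth, so the linear rates of
\cite{DuWang,DuExt} and the analysis of \cite{Captain} do not apply.
Theorem~\ref{thm:iterates}(c) gives $\E\|x_i-z^*\|^2\le20\,\Gamma q^t$ for every agent
and every probe of epoch $t$. The factor $q$ does not depend on the matrices $C_i$,
on the shapes of the sets $X_i$, or on the angles at which they meet.

\section{Conclusion}\label{sec:conclusion}
With random probes and a regularized block BFGS update, Consensus ALADIN has a global
linear rate on every convex consensus problem with a KKT pair, and the rate depends
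only on $Nn$. The result concerns Algorithm~\ref{alg}. It does not settle the global
behavior of the damped BFGS rule of \cite{DuWang}. Our proof assumes exact local
solves and exact arithmetic, the constant $\theta$ it produces is very small, and we
report no numerical experiments. It remains open whether the factor $N$ can be
removed and whether a deterministic choice of probes gives the same rate.

\appendix[Proof of Lemma~\ref{lem:random}]
Let $\xi$ be uniform on the sphere of radius $\sqrt n$. There is an absolute constant
$\beta\ge1$ for which the following two facts hold.
\begin{itemize}
\item[(F1)] If $h$ is real-valued and $1$-Lipschitz with $\E h(\xi)=0$, then
$\E\exp(h(\xi)^2/\beta^2)\le2$ \cite[Theorem 5.1.4]{Vershynin}.
\item[(F2)] For $m\ge n$ and $\tau\ge0$, an $m\times n$ matrix whose rows are
independent copies of $\xi^\top$ has smallest singular value at least
$\sqrt m-\beta(\sqrt n+\tau)$, with probability at least $1-2e^{-\tau^2}$. This is
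\cite[Theorem 4.6.1]{Vershynin}, since $\xi$ is centered, isotropic and sub-Gaussian.
\end{itemize}
Set $\ell=4\beta$, which determines $\omega$. Put $p_\tau=\exp(-\tau^2/(4\beta^2))$.
Define $K>0$ by $\ell^2p_K=\omega/8$, and let $c_1=2p_K=\omega/(64\beta^2)$.

Since $m\ge64\beta^2n$, (F2) with $\tau=\sqrt m/(8\beta)$ gives
$\|\Xi v\|\ge\frac34\|v\|$ for all $v$, except with probability $2e^{-c_1m}$. This
implies the first inequality in \eqref{eq:good}.

Fix $i$ and $H\in\{S_i,Y_i\}$, and write the rows of $H$ as $(h^k)^\top/\sqrt m$.
Conditionally on $\xi^0,\dots,\xi^{k-1}$, the vector $h^k$ is a function of $\xi^k$.
It is odd, because changing the sign of $\xi^k$ exchanges the two probes. It is also
$1$-Lipschitz. Indeed, suppose a change $\delta\xi$ moves a probe by
$(\delta x,\delta g)$. Then $\delta x^\top\delta g\ge0$ and \eqref{eq:link} give
\[
\|B_i^{1/2}\delta x\|^2+\|B_i^{-1/2}\delta g\|^2
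\le\|B_i^{1/2}\delta x+B_i^{-1/2}\delta g\|^2=\sigma^2\|\delta\xi\|^2 ,
\]
so $h^k$ is half the difference of two $1$-Lipschitz maps. By (F1), for each fixed $v$
with $\|v\|=2$, the conditional expectation of $\exp\big((v^\top h^k)^2/(4\beta^2)\big)$
is at most $2$.

For $\tau\ge0$, define the convex function
\[
\psi_\tau(v)=\frac1m\sum_k\big[\,|v^\top h^k|-\tau\,\big]_+^2 .
\]
Fix $v$ with $\|v\|=2$, and let $X_k=[\,|v^\top h^k|-\tau\,]_+^2/(4\beta^2)$. Since
$(|w|-\tau)^2\le w^2-\tau^2$ for $|w|\ge\tau$, we have
$e^{X_k}\le1+p_\tau\exp\big((v^\top h^k)^2/(4\beta^2)\big)$. The conditional expectation
of $e^{X_k}$ is thus at most $1+2p_\tau\le e^{2p_\tau}$. Iterated conditioning and
Markov's inequality give
\[
\mathbb P\big(\psi_\tau(v)>\ell^2p_\tau\big)
=\mathbb P\Big(\sum_kX_k>4p_\tau m\Big)\le e^{-2p_\tau m}.
\]

Let $\mathcal N$ be a $\frac12$-net of the unit sphere with at most $5^n$ points. Every
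unit vector has inner product at least $\frac12$ with some point of $\mathcal N$. Hence
the convex hull of $2\mathcal N$ contains the unit ball. By convexity of $\psi_\tau$ and
a union bound,
\[
\sup_{\|v\|\le1}\psi_0(v)\le\ell^2\qquad\text{and}\qquad
\sup_{\|v\|\le1}\psi_K(v)\le\frac\omega8
\]
both hold, except with probability $2\cdot5^ne^{-c_1m}$. The first bound says
$\|H\|\le\ell$. The second, together with $w^2\le2K|w|+[\,|w|-K\,]_+^2$, gives the third
inequality in \eqref{eq:good} for unit vectors, and hence for all $v$ by homogeneity.
There are $2N$ choices of $H$, so the total failure probability is at most
$(4N5^n+2)e^{-c_1m}\le6d\,5^de^{-c_1m}$. \eop

\end{document}
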